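# A Short Proof that Chamfer-Linkage HAC Takes Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Agglomerative Clustering (HAC) builds a tree over $n$ points by greedily joining clusters. Gowda et al. recently proposed choosing these joins by the Chamfer distance, and proved that the resulting tree can be found in $O(n^2)$ time and space. Their algorithm keeps two distance tables and a set of nearest-neighbor pointers, and repairs all three after every merge.

We give a proof with no repair step. One memoized recursion evaluates every distance, and its total cost is quadratic because the tree has fewer than $2n$ nodes. One running minimum per cluster selects the merges. Memoizing fewer calls leads to $O(n^2t)$ time and $O(n^2/t)$ space for any $t\in[1,n]$. We obtain this trade-off for all four variants of Chamfer-linkage, where it was previously known for two.

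## 1 Introduction

Hierarchical Agglomerative Clustering (HAC) is among the oldest ways to organize data into nested groups. Beginning with one cluster per point, it keeps joining the two clusters that a *linkage function* rates closest. Gowda, Fletcher, Bateni, Dhulipala, Hershkowitz, Jayaram, and Łącki [1] introduced *Chamfer-linkage*,
$$\mathtt{Ch}(X,Y)=\sum_{x\in X}\min_{y\in Y}d(x,y),$$
and found that it gives good clusterings on a wide range of datasets. Their main theorem [1, Theorem 1] is that Chamfer-linkage HAC can be carried out exactly in $O(n^2)$ time and space.

Their proof, the only earlier one we know of, is elementary and consists mostly of bookkeeping. It maintains distances between clusters, distances from points to clusters, and each cluster's nearest neighbor. After a merge, three update equations restore the distances and a case analysis restores the neighbors. This suggests a question:

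> ***Can the quadratic bound be proved without restoring anything after a merge?***

**Theoretical Results.** We show that it can. The idea is to keep the clusters that have been merged away. There are only $2n-1$ clusters in the whole execution, and the distance between two of them never changes, so a recursion over *all pairs of clusters, past and present*, costs $O(n^2)$ once memoized. Old clusters are also harmless when searching for the closest pair, because each lies inside a current cluster that is at least as good a target.

This paper makes two contributions:

- A self-contained proof of the main theorem of [1], made of one recurrence, one containment argument, and one count (Section 3).
- An extension that recovers the other two theorems of [1] and improves them for the symmetric variants (Section 4). For these variants the time drops from $O(n^2\log n)$ to $O(n^2)$, and the space–time trade-off now applies. The improvement uses Eppstein's quadtree [2], which Section 3 does not need.

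## 2 Preliminaries

**Hierarchical Agglomerative Clustering (HAC).** The input is a set $P$ of $n$ points with a metric $d$. HAC with linkage $\mathcal L$ maintains a partition $\mathcal C$ of $P$ into *active* clusters, initially singletons. While $|\mathcal C|>1$, it takes an ordered pair $(A,B)$ of distinct active clusters minimizing $\mathcal L(A,B)$, breaking ties arbitrarily, and replaces them by $A\cup B$.

We call every cluster created so far a *node*, whether or not it is still active. The *children* of $A\cup B$ are $A$ and $B$. At the end, the $2n-1$ nodes form a binary tree, the *dendrogram*. A node is stored as an integer label together with its size and its children (or its point, for a singleton).

As in [1], a distance evaluation, an arithmetic operation, and a comparison each take unit time. Space bounds exclude the input.

**Chamfer distance.** Besides $\mathtt{Ch}$, defined above, the following variants are studied in [1]:

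- normalized: $\mathtt{Ch}_N(X,Y)=\mathtt{Ch}(X,Y)/|X|$;
- symmetric: $\mathtt{Ch}_S(X,Y)=\mathtt{Ch}(X,Y)+\mathtt{Ch}(Y,X)$;
- both: $\mathtt{Ch}_{NS}(X,Y)=\mathtt{Ch}_N(X,Y)+\mathtt{Ch}_N(Y,X)$.

## 3 Quadratic Time Algorithm

We start from a recurrence. It comes from splitting the sum in the definition of $\mathtt{Ch}$ or, when the sum has only one term, splitting the minimum.

**Observation 1.** *For any nodes $X$ and $Y$,*
$$
\mathtt{Ch}(X,Y)=
\begin{cases}
\mathtt{Ch}(X_1,Y)+\mathtt{Ch}(X_2,Y) & \text{if } X \text{ has children } X_1,X_2,\\
\min\{\mathtt{Ch}(X,Y_1),\mathtt{Ch}(X,Y_2)\} & \text{if } X=\{x\} \text{ and } Y \text{ has children } Y_1,Y_2,\\
d(x,y) & \text{if } X=\{x\} \text{ and } Y=\{y\}.
\end{cases}\tag{1}
$$

Algorithm 1 evaluates $\mathtt{Ch}$ by (1) with memoization. That is, the first call on a pair *expands* it by (1) and records the value in an array indexed by pairs of nodes, and later calls look the value up.

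Each node $X$ also has a number $\mathrm{key}(X)$, initially $\infty$. A cluster is *new* during the first iteration that begins with it active. Thus all singletons are new in the first iteration, and exactly one cluster is new in each later one.

**Algorithm 1: Memoized Chamfer-linkage HAC**

```
1  C ← { {p} : p ∈ P }
2  while |C| > 1:
3      for each ordered pair X ≠ Y in C such that X or Y is new:
4          key(X) ← min{ key(X), Ch(X,Y) }
5      A ← a cluster X ∈ C minimizing key(X)
6      B ← a cluster Y ∈ C \ {A} minimizing Ch(A,Y)
7      replace A and B in C by a node with children A and B
```

**Theorem 1.** *Algorithm 1 performs exact Chamfer-linkage HAC using $O(n^2)$ time and $O(n^2)$ space.*

*Proof.* Let $X$ be active at line 5. Then $\mathrm{key}(X)$ is the minimum of $\mathtt{Ch}(X,Y)$ over all $Y\ne X$ that are or once were active together with $X$. Each such $Y$ is disjoint from $X$, so it lies inside a currently active cluster $Y'\neq X$. Moreover $\mathtt{Ch}(X,Y')\le\mathtt{Ch}(X,Y)$, since each minimum in the sum is taken over a superset. Hence
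$$\mathrm{key}(X)=\min_{Y\in\mathcal C\setminus\{X\}}\mathtt{Ch}(X,Y),$$
and lines 5–6 select a closest pair.

Counting each call to $\mathtt{Ch}$ as one step, the first iteration takes $O(n^2)$ steps and each later one takes $O(n)$. There are fewer than $4n^2$ ordered pairs of nodes. Each occupies one array cell and is expanded at most once, and an expansion adds $O(1)$ steps. ∎

Lines 5–6 can select any closest pair. With suitable tie-breaking, Algorithm 1 therefore reproduces any valid merge sequence, including that of the algorithm in [1].

**Comparison with the original proof.** The elementary facts about $\mathtt{Ch}$ used above also appear in [1]. The two splitting rules are its Equations (3) and (1), and monotonicity in the second argument is its Observation 2. What we remove is the machinery built on those facts, along with the need to verify it.

| | Gowda et al. [1] | Algorithm 1 |
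|---|---|---|
| Stored distances | two tables that track the current partition | one write-once array |
| Computing them | three update equations, with a pass that groups points by cluster | recurrence (1), on demand |
| Closest pair | neighbor pointers, with separate rules for the merged cluster, for clusters pointing to $A$ or $B$, and for the rest | line 4, the same for every cluster |
| Time for distances | a bound for each update pass | the number of pairs of nodes |

The price is a constant factor in memory, since entries for inactive clusters are never discarded.

**Variants of Chamfer-linkage.** For $\mathtt{Ch}_N$, minimize $\mathrm{key}(X)/|X|$ in line 5; the proof is unchanged. The symmetric variants can increase when $Y$ grows, so they need another way to find the closest pair. They are covered by the case $t=1$ of the next section.

## 4 Space–Time Trade-off Algorithm

Fix $t\in[1,n]$. To save space, we keep recurrence (1) and record fewer of its values.

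**Memoizing fewer pairs.** When a node $X$ is created, let its *region* $R(X)$ consist of $X$ together with the regions of its unmarked children. Let its *weight* be $w(X)=|R(X)|$, and *mark* $X$ if $w(X)\ge t$. Only weights and marks are stored, and they take $O(1)$ time per node to compute.

An unmarked child has weight below $t$, so $w(X)\le 1+2t$. Regions of distinct active clusters are disjoint, as they lie in different trees. Regions of distinct marked nodes are also disjoint: if $X$ is marked, then walking upward from any node of $R(X)$, starting with that node itself, the first marked node we meet is $X$. Therefore, at all times,
$$
w(X)\le 3t,\qquad \sum_{X\text{ active}}w(X)\le 2n,\qquad \sum_{X\text{ marked}}w(X)\le 2n. \tag{2}
$$

Call a pair *marked* if at least one of its nodes is marked. We memoize only marked pairs, and expand any other pair whenever it is called.

**Lemma 1.** *Under this rule, any sequence of queries $\mathtt{Ch}(X_i,Y_i)$, interleaved with the merges, is answered in $O(n^2/t)$ space and total time*
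$$O\Big(n^2t+\sum_i w(X_i)\,w(Y_i)\Big).$$

*Proof.* By (2), at most $2n/t$ nodes are ever marked. Allocating a row and a column of length $2n$ for each takes $O(n^2/t)$ time and space. The nodes and the recursion stack take $O(n)$ further space.

Consider an expansion of a pair $(X,Y)$, and follow its recursive calls, stopping at each call on a marked pair. Every pair $(X',Y')$ expanded along the way lies in $R(X)\times R(Y)$, since we only descend into unmarked nodes. It is reached at most once, since the route to it is forced: first from $X$ down to $X'$, then from $Y$ down to $Y'$. This part of the recursion therefore costs $O(w(X)w(Y))$.

Every expansion belongs to such a part that starts either at a query or at the only expansion of a marked pair. By (2), the parts of the second kind cost in total
$$
O\Big(\sum_{X\text{ marked}}w(X)\cdot\sum_{\text{all nodes }Y}w(Y)\Big)=O(n\cdot nt). \qquad ∎
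$$

We call $w(X)w(Y)$ the *charge* of a query. In Algorithm 1, the first iteration has total charge $O(n^2)$. Each later iteration compares at most two clusters with all the active ones, for a charge of $O(nt)$ by (2). So Algorithm 1 now uses $O(n^2t)$ time and $O(n^2/t)$ space for $\mathtt{Ch}$ and $\mathtt{Ch}_N$, which is [1, Theorem 3].

**Handling the symmetric variants.** We replace the keys by a quadtree of minima, following Eppstein [2, Section 4]. To fit the space bound, we build it over bins of clusters rather than single clusters.

**Theorem 2.** *Let $\mathcal L$ be any of $\mathtt{Ch}$, $\mathtt{Ch}_N$, $\mathtt{Ch}_S$, $\mathtt{Ch}_{NS}$. For every $t\in[1,n]$, exact HAC with linkage $\mathcal L$ can be performed in $O(n^2t)$ time and $O(n^2/t)$ space.*

*Proof.* A value $\mathcal L(X,Y)$ needs at most two queries, each of charge $w(X)w(Y)$.

Let $K$ be the least power of two that is at least $2n/t$. Keep the active clusters in $K$ bins, stored as lists. When a cluster is created, scan the bins and place it in one of least total weight. By (2), that bin weighs at most $2n/K\le t$ beforehand, so no bin ever weighs more than $4t$.

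Let $M_0[i,j]$ be the minimum of $\mathcal L(X,Y)$ over distinct clusters $X$ in bin $i$ and $Y$ in bin $j$, or $\infty$ if there is no such pair. For $0\le \ell<\log_2K$, obtain $M_{\ell+1}$ by tiling $M_\ell$ with $2\times2$ blocks and taking the minimum of each block. Store a minimizing pair with every finite entry. The single entry of the last matrix gives a closest pair. The matrices occupy $O(K^2)=O(n^2/t^2)$ space, and building them for the singletons takes $O(n^2)$ steps and charge.

A merge changes at most three bins. For each of them we recompute its row and column of $M_0$, which by (2) has charge $O(4t\cdot 2n)$. A changed row or column of $M_\ell$ affects only one row or column of $M_{\ell+1}$, so updating the higher levels in order takes $O(K+K/2+\cdots)=O(n)$ steps. Over all merges, the steps and charges sum to $O(n^2t)$, and Lemma 1 finishes the proof. ∎

## 5 Related Work on HAC

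The closest work is [1], to which Chamfer-linkage, the quadratic bound, and the form of the trade-off are due. Its trade-off stores distances for the active clusters of size at least $t$. Our marking rule adapts that idea so that no memoized value needs to be updated or evicted.

Storing a nearest neighbor for each cluster goes back to Anderberg [3]. For single-linkage this gives quadratic time through the property called *best-merge persistence* in [4], and the monotonicity used here and in [1] plays the same role. Müllner's generic algorithm [5] keeps lower bounds on nearest-neighbor distances and corrects them lazily. Our keys are lower bounds of this kind, and the proof of Theorem 1 shows that for Chamfer-linkage they never need correcting.

Eppstein [2, Theorem 3] obtains quadratic time for linkages computable in constant time from distances between subclusters, such as those with a Lance–Williams formula [6]. Chamfer-linkage has no formula of that type. To see this, take $X=\{x_1,x_2\}$ and points $y_1,y_2$ with $d(x_1,x_2)=d(y_1,y_2)=2$. Give $y_1$ distances $(1,2)$ to $(x_1,x_2)$, and give $y_2$ distances either $(1,2)$ or $(2,1)$. The two metrics agree on all Chamfer distances among $X,\{y_1\},\{y_2\}$, yet $\mathtt{Ch}(X,\{y_1,y_2\})$ is $3$ in one and $2$ in the other. This is why (1) splits $X$ all the way down before splitting $Y$.

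Our general tools are standard. Memoization is due to Michie [7], recursion over pairs of tree nodes is familiar from dual-tree algorithms [8], and the regions of Section 4 are a bottom-up tree partition in the style of Frederickson [9]. None of the proofs above relies on a cited result.

## 6 Conclusion

The quadratic bound for Chamfer-linkage HAC follows from memoizing the definition of the Chamfer distance over the dendrogram and keeping one running minimum per cluster. The same recursion, memoized sparsely and combined with a quadtree, gives a space–time trade-off for all four variants. We have not evaluated these algorithms experimentally, and we leave open whether $O(n^2)$ time can be achieved in substantially subquadratic space.
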